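# Neutral Risk Scores under Differential Feature Under-reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

In administrative data, a feature may silently default to zero at a rate that depends on group membership. Akpinar, Lipton and Chouldechova showed that this distorts selection rates, and they removed the resulting bias from model estimation. We ask whether it can also be removed from prediction. Call a randomized score *neutral* if its distribution depends on a person only through their true risk. We characterize these scores and determine how informative they can be. For indicator features, when one group is the least reported, a single neutral score dominates all others. It imputes zeros with non-positive geometric values. For bounded features and arbitrary reporting rates, under-reporting can be converted exactly into additive noise that is the same for everyone. The least possible mean squared error is $V+O(\kappa^{2/3})$ for explicit second- and third-moment sums $V$ and $\kappa$, and the order of the remainder is sharp. For unbounded counts, we compute the largest difference in selection probability that a monotone neutral rule can create. It decays exponentially in the number of under-reported features.

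## 1 Introduction

Public agencies often see the service history of publicly insured people but not that of the privately insured. An unrecorded hospital stay then looks the same as no stay. Akpinar, Lipton and Chouldechova [1] model this as *differential feature under-reporting* and show that it affects a risk model twice, at estimation and at prediction. Their augmented loss repairs the first step exactly. For the second step they propose an imputation that reduces disparities in experiments, without a guarantee that the disparities vanish.

We ask for an exact repair of the second step. Suppose the true model and the reporting rates are known. Can people with equal true risk be given equal chances of selection, whatever their group and whichever features make up their risk? How much accuracy does this cost?

The answer connects two data problems that [1] treats as distinct: under-reporting and additive noise. We first show that every score with this property is a post-processing of the true risk plus geometric noise. We then show that this lower bound is attained exactly for indicators with nested reporting rates, and up to a sharp remainder for all bounded features. When groups are under-reported in different features, the optimal score can be substantially more accurate than any score that first degrades all records to a common quality. Finally, we determine how little remains possible when features are unbounded.

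## 2 Background and related work

*Under-reporting and missingness.* Our data model and the excess selection rate come from [1]. Zhou et al. [15] show that masking with known rates can be inverted, and that further deletion makes well-reported data resemble poorly reported data. We use both ideas. Work on fair prediction with marked missing values [4, 8] targets fairness in a given population. Our guarantee holds in all populations at once.

*Fairness given true risk.* Neutrality is a distribution-free form of equalized odds [7], with the true risk as the label. It is also related to meritocratic fairness [9]. The closest fairness result we know is due to Liu and Garg [12], who study test-optional admissions. They show that Bayesian estimates violate their *latent skill fairness*, and they remark that extra noise would restore it in their Gaussian model. Under-reporting errors depend on the unobserved value, so equalizing them is a different problem.

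*Comparison of experiments and privacy.* We compare scores by post-processing, in the sense of Blackwell [2]. Lou et al. [13] use signed kernels to convert one location model into another, mostly approximately. We need our signed kernels to be exactly nonnegative.

For a single feature, that condition is differential privacy or its one-sided variant [11]. Theorem 5 is thus an analogue of the universal optimality of the geometric mechanism [6]. For one feature on a symmetric interval, the optimal noise is the staircase of Geng and Viswanath [5], and the exponent $2/3$ appears in their low-privacy limit. With $k$ features our constraints involve differences of order $k$, and the privacy results do not apply. To our knowledge the results for this setting are new.

## 3 Problem setup

*Setting.* As in [1], the true risk is $Y=\alpha+\beta^TZ$. The first $k$ features are subject to under-reporting. Write
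$$Y=W+\sum_{j=1}^kU_j,\qquad U_j=\beta_jZ_j,$$
where $W$ collects the intercept and the fully observed features. The contribution $U_j$ ranges over a set $\mathcal U_j$ containing $0$, and all combinations in $\mathcal U=\prod_j\mathcal U_j$ are possible.

Except in Theorem 6, $W$ ranges over $\mathbb R$, as it does in the Gaussian analysis of [1]. Only our lower bounds use this assumption. They also cover scores that see the fully observed features separately, since those features can be restricted to a line.

The group $G$ takes finitely many values, and at least two. We observe $G$, $W$ and $X_j=\xi_jU_j$. Given $G=g$ and the true features, the unobserved $\xi_j$ are independent Bernoulli variables with known means $m_j^g\in(0,1]$. Put $q_j^g=1-m_j^g$. The rates are *nested* if $m_j^0\le m_j^g$ for all $j$ and $g$, which can always be arranged when $k=1$. Features that disappear together, such as all claims from one insurer, count as a single $U_j$.

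*Neutral scores.* A *score* draws $\hat Y$ from a probability kernel $K_g(w,x)$ on $\mathbb R$. A *selection rule* is a score with values in $\{0,1\}$.

**Definition 1 (Neutrality).** A score is *neutral* with *profile* $(Q_y)$ if, for all $g,w,u$, the law of $\hat Y$ given $(G,W,U)=(g,w,u)$ is $Q_y$, where $y=w+\sum_j u_j$. For a selection rule we write $h(y)=Q_y(\{1\})$.

Select the top share $C$ of a population, breaking ties by lottery. The excess selection rate $\Delta(g,C)$ of [1] is the selection rate of group $g$ when ranking by $\hat Y$, minus its rate when ranking by $Y$.

**Lemma 2 (Zero excess selection).** *A score is neutral if and only if $\Delta(g,C)=0$ for all $g$ and $C$ in every population with $Y\perp G$.*

*Accuracy.* We measure the price of neutrality by
$$R=\inf_{\text{neutral scores}}\ \sup_y\int(s-y)^2\,Q_y(ds).$$
All proofs are in Appendix B.

## 4 The structure of neutral scores

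For a record $x\in\mathcal U$, define the signed measure of total mass one
$$D_x^g=\frac{\delta_{x_1}-q_1^g\delta_0}{m_1^g}*\cdots*\frac{\delta_{x_k}-q_k^g\delta_0}{m_k^g}.$$
Each factor carries the weights of the augmented loss in [1]. A loss may be negative, but a selection probability may not.

**Lemma 3 (Inversion).** *A probability kernel $(Q_y)$ is the profile of a neutral score if and only if*
$$K_g(w,x)=\int Q_{w+s}\,D_x^g(ds)\tag{1}$$
*is a nonnegative measure for all $g,w,x$. In that case (1) is the only score with this profile.*

Let $\Gamma_1^g,\dots,\Gamma_k^g$ be independent geometric variables with $P(\Gamma_j^g=n)=m_j^g(q_j^g)^{n-1}$ for $n\ge1$. Put $N_x^g=-\sum_jx_j\Gamma_j^g$.

**Proposition 4 (Properties of neutral scores).** *Every neutral score has the following properties.*

1. ***Geometric noise:*** *For all $g$ and $x$, we have $Q_y=\mathbb E[K_g(y+N_x^g,x)]$.*
2. ***Randomness and group information:*** *Suppose two groups differ in the reporting rate of feature $j$. If the score is deterministic or group-blind, then $Q_{y+u}=Q_y$ for all $y$ and all $u\in\mathcal U_j$.*

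*Take-away.* By the first property, a neutral score is never more informative than $Y+N_x^g$. By the second, a deterministic or group-blind neutral rule with nondecreasing $h$ is constant as soon as two groups differ in reporting a feature that can be nonzero. Imputing a fixed value therefore cannot give a useful neutral rule.

## 5 Indicator features

*Geometric imputation.* Let $Z_1,\dots,Z_k\in\{0,1\}$, and suppose the rates are nested. Drop the superscript for group $0$. Score a member of group $g$ as follows.

1. Turn each recorded one into a zero with probability $1-m_j/m_j^g$.
2. Keep the remaining ones. Replace each zero by an independent draw of $1-\Gamma_j\in\{0,-1,-2,\dots\}$.
3. Apply the true linear model and add the constant $\sum_j\beta_jq_j/m_j$. Call the result $\hat Y^*$.

**Theorem 5 (Universal optimality).** *The score $\hat Y^*$ is neutral and unbiased. Every neutral score has the same profile as some group-blind randomized function of $\hat Y^*$. Moreover, $\hat Y^*$ attains*
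$$R=\sum_{j=1}^k\frac{\beta_j^2q_j}{m_j^2}.$$

Hence $\hat Y^*$ suffices for every population, selection budget and loss function. The loss-minimizing imputation of [1] moves a zero upward, towards the value it may conceal. Neutrality moves it downward. By memorylessness, this gives the errors on true zeros and on true ones the same law.

*Checklists.* An exact optimum also exists when there are no fully observed features. Let $W\equiv0$ and $Y=\sum_jZ_j$. Let $\mu_1\le\dots\le\mu_k$ be the sorted rates of group $0$. Assume that the $i$-th smallest rate of every group is at least $\mu_i$, which is weaker than nesting.

Start a counter at $0$ and scan a person's features from least to most reported in their group. At a recorded one with rate $m$, raise the counter from $n$ to $n+1$ with probability $\mu_{n+1}/m$. The state-dependent increments resemble those of Morris's counter [14].

**Theorem 6 (Optimal checklist score).** *The counter is well defined and neutral. Every neutral score has the same profile as some group-blind randomized function of it.*

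## 6 Bounded features

*The price of neutrality.* Now allow arbitrary rates and arbitrary ranges with $b_j=\sup_{u\in\mathcal U_j}|u|<\infty$. Different groups and records then force different geometric noises, and one score must accommodate all of them. Define
$$V_g=\sum_jq_j^g\Big(\frac{b_j}{m_j^g}\Big)^2,\qquad \kappa_g=\sum_jq_j^g\Big(\frac{b_j}{m_j^g}\Big)^3,$$
$$V=\max_gV_g,\qquad\kappa=\sum_j\max_g\,q_j^g\Big(\frac{b_j}{m_j^g}\Big)^3.$$

**Theorem 7 (Under-reporting as additive noise).** *There are absolute constants $c_1,c_2>0$ with the following properties.*

1. *For all bounded ranges and all rates,*
$$V\le R\le V+c_2\kappa^{2/3}.$$
*The upper bound is achieved by an explicit score whose error $\hat Y-Y$ has one fixed law, for every group and every true feature vector.*
2. *If $\mathcal U_j=[-b_j,b_j]$ for all $j$, then $R\ge V_g+c_1\kappa_g^{2/3}$ for every $g$. For nested rates, $R-V$ therefore has exact order $\kappa^{2/3}$.*

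With $k$ features of comparable size and rate, $V$ has order $k$ and the remainder has order $k^{2/3}$. The neutrality itself is exact for every $k$. Thresholding this score never makes a person more likely to be selected than someone with higher true risk.

Gaussian noise alone cannot achieve this. The noise must have a geometric convolution factor, which Cramér's decomposition theorem rules out for a Gaussian law. Our construction adds components with exponential tails.

*Levelling down.* A natural alternative deletes entries until every group has the rates $\min_gm_j^g$. By Theorem 7, any neutral score computed from such records has worst-case error at least $\sum_j\max_g q_j^g(b_j/m_j^g)^2$. In $V$, the sum and the maximum are exchanged.

For example, take $k$ unit-weight indicators and $n$ groups. Suppose each group has rate $m<1$ on its own block of $k/n$ features and is fully reported elsewhere. As $k\to\infty$, the error after levelling down is at least $n-o(1)$ times the optimum.

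*Few features.* The constant $c_2$ from our proof is large. The following bound is better for a small number of count features.

**Proposition 8 (One-signed features).** *If the rates are nested and each $\mathcal U_j$ lies in $[0,b_j]$ or in $[-b_j,0]$, then $R\le V+\sum_jb_j^2/12$.*

For one bounded count feature with lowest reporting rate $1/2$, this determines $R$ to within $5\%$.

## 7 Unbounded features

If an under-reported feature is unbounded, the lower bound in Theorem 7 gives $R=\infty$. In the Gaussian setting of [1], where $k=1$ and $\mathcal U_1=\mathbb R$, Lemma 3 reads $Q_{y'}\ge(\max_gq_1^g)\,Q_y$ for all $y,y'$. Neutral profiles are then exactly the locally differentially private releases of $Y$ with $e^{-\varepsilon}=\max_gq_1^g$.

With several features, the restriction becomes much stronger. Let $E_i(q)$ be the $i$-th elementary symmetric polynomial in $q_1,\dots,q_k$, with $E_0=1$.

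**Theorem 9 (Largest selection gap).** *Let the rates be nested, with $m_j=m_j^0<1$ and $q_j=1-m_j$. Suppose that $\beta_j>0$ and that $Z_j$ ranges over the nonnegative integers or over $[0,\infty)$, for each $j\le k$. Among neutral selection rules with nondecreasing $h$, the maximum of $\sup h-\inf h$ is*
$$S=\frac{\prod_jm_j}{\max_{0\le i\le k}E_i(q)}.$$
*It is attained by a step function $h$, and the step may be placed anywhere.*

For a fixed common rate $m$, the gap $S$ has order $\sqrt k\,(m/(2-m))^k$. At $m=1/2$, it equals $1/2$, $1/12$ and $1/80$ for one, three and five features.

*Take-away.* Capping counts changes what is possible. With capped features, the error of the best neutral score grows linearly in $k$. Without caps, neutral selection approaches a lottery exponentially fast.

## 8 Discussion

The prediction step admits an exact repair. For bounded features, its leading cost is the largest of the group-level variances $V_g$. The repair requires randomization, access to group membership and knowledge of the reporting rates. Errors in the rates have a limited effect: by coupling the masks, they change the conditional law of the score by at most $\sum_j|\hat m_j^g-m_j^g|$ in total variation.

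Neutrality does not force $\Delta=0$ when the groups have different distributions of true risk. Even common additive noise can affect such groups differently [10].

Two questions remain open. We have not determined the price of approximate neutrality, which may be lower, since inverse-probability weighting has the smaller worst-case variance $\sum_jq_jb_j^2/m_j$. We also have not treated general dependence among the masks.

## Research ethics and social impact

This work is theoretical and uses no personal data. Randomized scores and the use of group membership can be inappropriate or unlawful in a given application. Our results describe what an exact guarantee requires and should not be read as a recommendation to deploy it.

## A Summary of assumptions

| Result | Under-reported features | Rates | Range of $W$ |
|---|---|---|---|
| Lemmas 2 and 3, Proposition 4 | any | any | $\mathbb R$ |
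| Theorem 5 | indicators | nested | $\mathbb R$ |
| Theorem 6 | unit-weight indicators | nested after sorting | $\{0\}$ |
| Theorem 7(1) | bounded | any | $\mathbb R$ |
| Theorem 7(2) | symmetric intervals | any | $\mathbb R$ |
| Proposition 8 | bounded, one-signed | nested | $\mathbb R$ |
| Theorem 9 | unbounded, nonnegative | nested | $\mathbb R$ |

## B Proofs

We drop the superscript $g$ when the group is fixed.

### Lemma 2

If $Y\perp G$, ranking by $Y$ selects the share $C$ of every group. Ranking by $\hat Y$ does so for every $C$ if and only if $\hat Y\perp G$. For the forward implication, take $C=P(\hat Y\ge t)$ for each $t$. A neutral score satisfies $\hat Y\perp G$ whenever $Y\perp G$, which proves one direction.

Conversely, let $z$ and $z'$ have the same true risk. Place group $g$ at $z$ and all other groups at $z'$. Then $Y$ is constant, so the law of $\hat Y$ at $(g,z)$ equals its law at $(g',z')$ for all $g'\ne g$. Taking $z=z'$ removes the dependence on the group. The general case then shows that the law depends only on the true risk. ∎

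### Lemma 3

Averaging one factor of $D_{u\odot\xi}$ over $\xi_j$ gives
$$m_j\,\frac{\delta_{u_j}-q_j\delta_0}{m_j}+q_j\delta_0=\delta_{u_j}.$$
By independence, $\mathbb E D_{u\odot\xi}=\delta_{\sum_j u_j}$. Thus (1) solves the equations $\mathbb EK_g(w,u\odot\xi)=Q_{w+\sum_j u_j}$, and it has total mass one.

In the equation for $u$, the term $K_g(w,u)$ has a positive coefficient, and every other record has fewer nonzero entries. Induction on the number of nonzero entries shows that the solution is unique. ∎

### Proposition 4

Let $\gamma_x$ be the law of $N_x$. The telescoping identity
$$\frac{\delta_{x_j}-q_j\delta_0}{m_j}*\sum_{n\ge1}m_jq_j^{n-1}\delta_{-nx_j}=\delta_0$$
gives
$$D_x*\gamma_x=\delta_0.\tag{2}$$
Integrating (1) at $w=y+s$ against $\gamma_x(ds)$ proves the first claim.

For the second claim, let $x$ have the single nonzero entry $x_j=u$. Then (1) reads
$$K_g(y,x)=Q_y+(Q_{y+u}-Q_y)/m_j^g.$$
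If this expression is the same for two different rates, then $Q_{y+u}=Q_y$.

If the score is deterministic, each $Q_y=K_g(y,0)$ is a point mass. Some group has $q_j^g>0$, and nonnegativity gives $Q_{y+u}\ge q_j^gQ_y$. The two point masses therefore coincide. ∎

### Theorem 5

After the first step, every group has the rates $m_j$. If $Z_j=0$, the imputed feature has the law of $1-\Gamma_j$. If $Z_j=1$, it equals $1$ with probability $m_j$ and otherwise has the law of $1-\Gamma_j$. By memorylessness, this mixture is the law of $2-\Gamma_j$.

In both cases the error has the law of $1-\Gamma_j$, independently over $j$. So $\hat Y^*$ has the conditional law of $y+N-\mathbb EN$, where $N=N^0_{x}$ and $x=(\beta_1,\dots,\beta_k)$.

By Proposition 4, any neutral profile is obtained by applying the kernel $s\mapsto K_0(s+\mathbb EN,x)$ to $\hat Y^*$. The mean squared error of $\hat Y^*$ is $\operatorname{Var}N=V$. Step 1 of the proof of Theorem 7 shows that this is minimal. ∎

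### Theorem 6

At the $i$-th scanned feature, the counter satisfies $n\le i-1$. Hence $\mu_{n+1}\le\mu_i\le m$, and the increment probability is valid.

In state $n$, each true one raises the counter with probability $m\cdot\mu_{n+1}/m=\mu_{n+1}$. True zeros leave it unchanged. The final value therefore has the law of $B_y$, the state after $y$ steps of the chain that starts at $0$ and moves from $n$ to $n+1$ with probability $\mu_{n+1}$. This proves neutrality.

Let $x^{(n)}$ indicate the $n$ least reported features of group $0$, and write $D_n=D^0_{x^{(n)}}$. For $n<k$,
$$\delta_1*D_n=\mu_{n+1}D_{n+1}+(1-\mu_{n+1})D_n.$$
Induction gives $\delta_y=\mathbb ED_{B_y}$ for $y\le k$. The proof of Lemma 3 treats each $w$ separately, so (1) holds at $w=0$. Every neutral score thus satisfies $Q_y=\mathbb EK_0(0,x^{(B_y)})$. ∎

### Theorem 7

Call a probability law $\nu$ *admissible* if $D_x^g*\nu\ge0$ for all $g$ and $x$. By Lemma 3, this holds exactly when $Q_y=\delta_y*\nu$ is a neutral profile. The corresponding score is $K_g(w,x)=\delta_w*D_x^g*\nu$.

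We use the transform $\hat\mu(\zeta)=\int e^{-\zeta y}\mu(dy)$. For $q\in[0,1)$ and $m=1-q$, put
$$A_q(z)=\frac{e^{qz}-qe^z}{m},\qquad F_q(z)=A_q(z)e^{qz^2/2}.$$
With $a_j=x_j/m_j$, the shifted measure $\tilde D_x=\delta_{-\sum_j a_j}*D_x$ has mean zero and transform $\prod_jA_{q_j}(a_j\zeta)$.

**Lemma B.1.** *For $z=r+is$ with $|r|\le1/4$,*
$$\text{(a)}\quad |F_q(z)-1|\le\tfrac12q|z|^3,\qquad\text{(b)}\quad |F_q(z)|\le e^{2q|r||z|^2}.$$
*For $|z|\le1/4$,*
$$\text{(c)}\quad |F_q(z)-1+\tfrac16q(1+q)z^3|\le4q|z|^4.$$

*Proof.* Let $M(z)=m^{-1}\int_q^1e^{\tau z}d\tau$. Then $A_q'=-qzM$ and $A_q=e^{qz}-qzM$. Hence
$$F_q'=qze^{qz^2/2}(A_q-M),\qquad |A_q-M|\le(m/2+q)|z|e^{|r|}.$$
It follows that $|F_q'(z)|\le q|z|^2e^{|r|+r^2/2}\le\frac32q|z|^2$. Integrating from $0$ to $z$ gives (a).

Next,
$$|A_q(z)|^2=A_q(r)^2+\frac{2qe^{(1+q)r}(1-\cos ms)}{m^2}\le A_q(r)^2+qs^2e^{2|r|}.$$
Multiply by $e^{q(r^2-s^2)}$ and use $t\le e^{t-1}$ to get
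$$|F_q(z)|^2\le\exp\big(F_q(r)^2-1+qs^2(e^{2|r|+r^2}-1)\big).$$
Here $F_q(r)^2-1\le2q|r|^3$ by (a), and $e^{2|r|+r^2}-1\le4|r|$. This proves (b).

For $q>0$, the function $(F_q(z)-1)/(qz^3)+(1+q)/6$ is entire and vanishes at $0$. By (a), it is bounded by $1$ on $|z|\le1/4$. The Schwarz lemma gives (c). The case $q=0$ is trivial. ∎

*Step 1: reduction to additive noise, and the bound $R\ge V$.* We use a Hunt–Stein averaging argument, as in [5]. Take a neutral score with worst-case error $r<\infty$. Put
$$P_y=\delta_{-y}*Q_y,\qquad \nu_n=\frac1{2n}\int_{-n}^nP_y\,dy.$$
The $\nu_n$ have second moments at most $r$. A subsequence therefore converges weakly to a law $\nu$ with second moment at most $r$.

By (1), $\int\delta_s*P_{w+s}\,D_x(ds)\ge0$. Average this over $w\in[-n,n]$. The average of $P_{w+s}$ differs from $\nu_n$ by at most $|s|/n$ in total variation, and $D_x$ has finite support. In the limit, $D_x*\nu\ge0$.

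Shifts preserve admissibility, so $R$ is the infimum of $\operatorname{Var}\nu$ over admissible $\nu$. For any such $\nu$, (2) gives the factorization $\nu=\gamma_x*(D_x*\nu)$ into probability laws. Consequently
$$\operatorname{Var}\nu=\sum_jq_j(x_j/m_j)^2+\operatorname{Var}(D_x*\nu).\tag{3}$$
Taking the supremum over $g$ and $x$ gives $R\ge V$. This step also applies to unbounded ranges.

*Step 2: noise for the small features.* If $\kappa=0$, the true risk is observed and $R=0$. Otherwise rescale the risk so that $\kappa=2^{-15}$. Put
$$\bar q_j=\max_gq_j^g,\qquad v_j=\frac{b_j}{1-\bar q_j},$$
so that $\kappa=\sum_j\bar q_jv_j^3$. Call feature $j$ *small* if $v_j\le1/8$, and *large* otherwise. Let $\ell_\omega(y)=e^{-|y|/\omega}/(2\omega)$ be the Laplace density.

We claim that $\nu_{\rm s}=\mathcal N(0,V+1)*\ell_1$ is admissible for the small features. Fix $g$ and a record $x$ supported on them, and put $V_x=\sum_jq_ja_j^2\le V$. Let $\varphi$ be the standard normal density, and write the density of $\tilde D_x*\mathcal N(0,V_x+1)$ as $\varphi+\eta$. It suffices to show that $(\varphi+\eta)*\ell_1\ge0$.

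The transform of $\eta$ is
$$\hat\eta(\zeta)=e^{\zeta^2/2}\Big(\prod_jF_{q_j}(a_j\zeta)-1\Big).$$
For $\zeta=\pm2+it$ we have $|\operatorname{Re}(a_j\zeta)|\le1/4$. Telescoping the product and applying (a) and (b) yields
$$|\hat\eta(\zeta)|\le\tfrac\kappa2|\zeta|^3e^{4\kappa|\zeta|^2+2-t^2/2}\le\tfrac\kappa4(4+t^2)^2e^{3-t^2/4}.$$
Fourier inversion on these two lines gives
$$|\eta(y)|\le\frac{11e^3}{\sqrt\pi}\,\kappa\, e^{-2|y|}\le2^{-8}e^{-2|y|}.$$
Since $e^{-|s|}\le\ell_1(y-s)/\ell_1(y)\le e^{|s|}$, we conclude that
$$\frac{((\varphi+\eta)*\ell_1)(y)}{\ell_1(y)}\ge\int\varphi(s)e^{-|s|}ds-\int|\eta(s)|e^{|s|}ds\ge e^{-1}-2^{-7}>0.$$
The bound on the first integral is Jensen's inequality.

*Step 3: noise for the large features.* A large feature has $\bar q_j\le8^3\kappa=2^{-6}$. Put $\omega_j=16v_j\ge\max(2,b_j)$ and $\lambda_j=36\bar q_j\omega_j$. Define $\nu_{\rm l}$ as the convolution of $\ell_1$ with the laws
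$$\frac{\delta_0+\lambda_j\ell_{\omega_j}}{1+\lambda_j},\qquad j\text{ large}.$$

Let $\mathcal L$ be the cone of integrable, locally absolutely continuous functions with $|p'|\le p$ almost everywhere. It contains $\ell_1$ and is invariant under shifts. Fix a large feature and drop its index. We show that for $p\in\mathcal L$, $|u|\le\omega$ and $0\le q\le\bar q$,
$$p_1=(\delta_0-q\delta_u)*(\delta_0+\lambda\ell_\omega)*p\in\mathcal L.\tag{4}$$

Set $H=\ell_\omega*p$. Then $|H'|\le H/\omega\le H/2$, and therefore $H(y-u)\le eH(y)$. Also $p(y-s)\ge e^{-|s|}p(y)$, which gives $H\ge p/(1+\omega)$. Together these bounds imply $p(y-u)\le\frac32e\omega H(y)$.

Now $p_1=p+\lambda H-qp(\cdot-u)-q\lambda H(\cdot-u)$, so
$$p_1-|p_1'|\ge\Big(\frac\lambda2-3eq\omega-\frac32eq\lambda\Big)H\ge\Big(\frac\lambda4-3e\bar q\omega\Big)H\ge0.$$
This proves (4).

The $j$-th factor of $D_x$ is a positive multiple of a shift of $\delta_0-q_j\delta_{-x_j}$. Applying (4) once for each large feature shows that $\nu_{\rm l}$ is admissible for these features. Its variance is at most
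$$2+\sum_{j\text{ large}}2\lambda_j\omega_j^2\le2+72\cdot16^3\kappa=11.$$

The measure $D_x$ factors into its small and large parts, so $\nu_{\rm s}*\nu_{\rm l}$ is admissible. It has mean zero and variance at most $V+14$. Undoing the scaling proves part 1 with $c_2=14\cdot2^{10}$.

*Step 4: the remainder is necessary.* Fix a group with $\kappa_g>0$, and rescale so that $\kappa_g=1$. Now write $v_j=b_j/m_j$. Let $\nu$ be admissible with finite variance, and put $d=\operatorname{Var}\nu-V_g$. We bound $d$ below by an absolute constant.

Set $L=10^4$. One of the sets $\{j:v_j\le L\}$ and $\{j:v_j>L\}$ satisfies $\sum_{j\in J}q_jv_j^3\ge1/2$. Call it $J$.

Let $x'$ equal $b_j$ outside $J$ and $0$ on $J$. Let $\nu_J$ be the law $D_{x'}*\nu$, shifted to have mean zero. Then $D_x*\nu_J\ge0$ for every record $x$ supported on $J$. By (3),
$$\operatorname{Var}\nu_J=\sum_{j\in J}q_jv_j^2+d.$$

*Case 1: $v_j\le L$ on $J$.* Let $\rho_\pm=\tilde D_x*\nu_J$ for the two records with $x_j=\pm b_j$ on $J$. These are probability laws with mean zero and variance $d$. Put $t=1/(48L)$ and $\Phi=\prod_{j\in J}F_{q_j}(iv_jt)$.

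Comparing transforms gives $\hat\rho_+(it)\overline\Phi=\hat\rho_-(it)\Phi$. We also have $|\Phi|\le1$ by (b), and $|1-\hat\rho_\pm(it)|\le dt^2/2$. Hence
$$2|\operatorname{Im}\Phi|\le dt^2.$$

Write $\epsilon_j=F_{q_j}(iv_jt)-1$. By (a), $\sum_J|\epsilon_j|\le t^3/2$, so $|\Phi-1-\sum_J\epsilon_j|\le t^6/4$. By (c),
$$\operatorname{Im}\sum_J\epsilon_j\ge\sum_Jq_jv_j^3t^3\Big(\frac16-4Lt\Big)\ge\frac{t^3}{24}.$$
Thus $\operatorname{Im}\Phi\ge t^3/48$, and $d\ge t/24$.

*Case 2: $v_j>L$ on $J$.* Here
$$\sum_Jq_j\le L^{-3},\qquad \sum_Jq_jv_j\le L^{-2},\qquad \sum_Jq_jv_j^2\le L^{-1}.$$
In particular, $\prod_Jm_j\ge1/2$ and $b_j\ge v_j/2$. Suppose that $d\le1/L$, so that $\operatorname{Var}\nu_J\le2/L$.

For $s\ge2$, set $x_j=s$ if $j\in J$ and $b_j\ge s$, and set $x_j=0$ otherwise. By (2), $\nu_J$ is the law of $T-\sum_jx_j(\Gamma_j-1)$ for some $T$ independent of the $\Gamma_j$. This variable has $\operatorname{Var}T\le2/L$ and $0\le\mathbb ET\le L^{-2}$. Therefore $P(|T|\le1)\ge1/2$.

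Consider the event that exactly one $\Gamma_j$ with $x_j\neq0$ equals $2$ and the others equal $1$. It shows that
$$\nu_J([-s-1,-s+1])\ge\frac14\sum_{j\in J:\ b_j\ge s}q_j.$$
Multiply by $s^2$ and integrate over $s\ge2$. The left side becomes at most $8\operatorname{Var}\nu_J\le16/L$. The right side becomes
$$\frac1{12}\sum_Jq_j(b_j^3-8)\ge\frac1{24}\sum_Jq_jb_j^3\ge\frac1{384}.$$
This contradicts $L=10^4$, so $d>1/L$.

In both cases $d\ge1/(1152L)$, which proves part 2. ∎

### Proposition 8

Suppose $\mathcal U_j\subseteq[0,b_j]$ with $b_j>0$. The other sign follows by reflection. Let $p_j$ be the density of $-b_j(\Gamma_j^0+T_j)$, where $T_j$ is independent and uniform on $[0,1]$.

This density is constant on consecutive intervals of length $b_j$, and it drops by the factor $q_j^0$ at each step to the left. Hence
$$p_j(y-x)\ge q_j^0p_j(y)\ge q_j^gp_j(y)\qquad\text{for }0\le x\le b_j.$$
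The convolution of the $p_j$ is therefore admissible. Its variance is $V+\sum_jb_j^2/12$. ∎

### Theorem 9

For $T\subseteq\{1,\dots,k\}$, put $x_T=\sum_{j\in T}x_j$ and
$$c_T=\frac{\prod_{j\notin T}(-q_j)}{\prod_jm_j}.$$
By Lemma 3, a profile $h$ can be implemented in group $0$ if and only if
$$\sum_Tc_T\,h(w+x_T)\in[0,1]\quad\text{for all }w,x.\tag{5}$$
It can then be implemented in every group, by first deleting entries down to the rates of group $0$.

Define
$$d_i=\sum_{|T|=i}c_T=\frac{(-1)^{k-i}E_{k-i}(q)}{\prod_jm_j},\qquad s_i=\sum_{l\ge i}d_l.$$
Then $s_0=1$, $s_{k+1}=0$ and $\max_i|d_i|=1/S$.

*Upper bound.* Let $h_-$ and $h_+$ be the limits of $h$ at $-\infty$ and $+\infty$. In (5), take $x_j=\beta_j\lceil n/\beta_j\rceil$ and $w=-(i-\frac12)n$, and let $n\to\infty$. This gives
$$h_-+(h_+-h_-)s_i\in[0,1]\qquad\text{for }0\le i\le k+1.$$
Subtracting consecutive conditions yields $(h_+-h_-)|d_i|\le1$. Hence $h_+-h_-\le S$.

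*Attainment.* Fix a threshold $t$. The function $f(T)=\mathbf 1\{w+x_T\ge t\}$ is increasing under inclusion. Let $f_i$ be its mean over sets of size $i$, with weights proportional to $\prod_{j\in T}q_j^{-1}$. Then $\sum_Tc_Tf(T)=\sum_id_if_i$.

The sequence $f_i$ is nondecreasing. This is an instance of Efron's monotonicity theorem [3], and we recall the argument. By Newton's inequalities, the probability that $k\in T$ is nondecreasing in the size $i$. Couple this event monotonically for sizes $i$ and $i+1$. The remaining sets have equal or consecutive sizes, so induction on $k$ gives a nested coupling.

With $f_{-1}=0$ and $f_{k+1}=1$, summation by parts gives
$$\sum_Tc_Tf(T)=\sum_{i=0}^{k+1}(f_i-f_{i-1})s_i\in[\min_is_i,\ \max_is_i].$$

The $d_i$ alternate in sign, and their absolute values are unimodal by Newton's inequalities. Split any block of consecutive $d_i$ at its largest term. The sum on either side is zero or has the sign opposite to that term, and it is no larger in absolute value. Every block sum therefore has absolute value at most $1/S$. It follows that $\max_i s_i-\min_i s_i\le1/S$.

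The step function
$$h(y)=S\big(\mathbf 1\{y\ge t\}-\min_is_i\big)$$
thus satisfies (5), and its gap is $S$. ∎
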